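# A KIMURA THEOREM FOR $H_\infty$-SYNTHESIS VIA THE PARTIALLY AUGMENTED LAGRANGIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two linear matrix inequalities of Stein type, coupled by the equation $XY=I$. Under a rank condition on the data, a partially augmented Lagrangian with a normalized barrier objective has no infeasible second order critical point. A second order descent method then solves the coupled problem in finitely many steps from every strictly feasible point of its convex relaxation.

Consequently, for a stabilizable and detectable plant of order $n$ with $p_r$ redundant sensors and $m_0$ cost-free actuators, controllers of order $\max\{0,n+1-p_r-m_0\}$ have the same infimal $H_\infty$-norm as full order controllers. Combined with its dual and with the classical bounds, this gives the exact worst-case order for plants with at least one noise-free sensor and one cost-free actuator.

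For static stabilization with $\operatorname{rank}B+\operatorname{rank}C>n$ and $\operatorname{rank}[B\ AB]=\operatorname{rank}[C^T\ A^TC^T]=n$, we also prove that every local minimum of the cone complementarity criterion $\operatorname{tr}(XY)$ is global.

**Key words.** augmented Lagrangian, linear matrix inequalities, reduced order synthesis, static output feedback, cone complementarity

**AMS subject classifications.** 90C22, 90C26, 93B36, 93B52

## 1. Introduction

Since the work of Gahinet and Apkarian [6] and Iwasaki and Skelton [9], fixed order $H_\infty$-synthesis has been known to consist of linear matrix inequalities (LMIs) in two matrices $X,Y$ and a rank constraint on $XY-I$. Without the rank constraint the problem is convex and describes full order controllers. With it, even static stabilization is NP-hard [1, 12], and indeed complete for the existential theory of the reals [11]. Practical methods are therefore local; see [8] for a comparison.

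Two such methods keep the LMIs explicit and penalize the coupling. El Ghaoui, Oustry, and Ait Rami [5] minimize $\operatorname{tr}(XY)$. For a plant with $n$ states, $m$ inputs, and $p$ outputs they guarantee a stabilizing controller of order $n-\max\{m,p\}$. Their experiments reach the smaller order $n+1-m-p$ of Kimura's pole assignment theorem [10].

Noll, Torki, and Apkarian [14], building on [4], use a partially augmented Lagrangian. They report that it nearly always produces a controller, often with performance close to the full order bound. They relate large gaps to poor actuation, and note that no theory supports the apparent global optimality. Their convergence theorem assumes a constraint qualification at an accumulation point. For $n\ge2$ that assumption fails at every solution of $XY=I$, where these $n^2$ equations have a Jacobian of rank $n(n+1)/2$.

This leaves two questions. How many sensors and actuators make the full order bound exact? And when is a local method certain to satisfy the coupling constraint? We show that one count gives a guarantee for both.

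Let $p_0$ be the number of noise-free sensors. Let $p_r\le p_0$ be the number of redundant sensors, that is, the excess of independent measurements over the normal rank of the transfer matrix from disturbances to measurements. Let $m_0$ and $m_r$ be the dual numbers of cost-free and redundant actuators. Theorem 7.2 shows that for every stabilizable and detectable plant the order

$$k_*=\max\bigl\{0,\ \min\{\,n-p_0,\ n-m_0,\ n+1-p_r-m_0,\ n+1-p_0-m_r\,\}\bigr\}\tag{1}$$

causes no loss in the infimal $H_\infty$-norm. Theorem 7.3 shows that (1) cannot be lowered for any values of these indices with $p_0,m_0\ge1$.

The first two bounds in (1) are classical [15, 19]. Later refinements use unstable invariant zeros [17, 18, 20]. These results take the better of a saving on the sensor side and a saving on the actuator side. The last two bounds in (1), which to our knowledge are new, add the two savings. For instance, if all four indices equal $q$, the order drops from $n-q$ to $\max\{0,n+1-2q\}$. Without a performance channel we recover Kimura's bound.

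The proof is variational. It rests on Theorem 4.2, a global convergence result for a partially augmented Lagrangian with a barrier objective. Its only hypothesis is a rank count, and the iterates need not be assumed bounded. In Theorem 5.1 we remove the barrier under stronger rank conditions. These hold for almost every plant with $m=p>n/2$, which is Kimura's condition for square plants.

The idea that a spare direction turns a critical point into a saddle comes from low-rank semidefinite programming [2, 3]. Here the spare direction is a state invisible to both LMIs, and its existence has to be deduced from stationarity.

Section 2 describes the method, and sections 3 and 4 prove its convergence. Section 5 treats the trace criterion, section 6 discusses the hypotheses, and section 7 contains the results on feedback control.

## 2. Problem setting

Let $N_0,N_1\in\mathbb R^{d\times a}$ and $M_0,M_1\in\mathbb R^{d\times b}$, and let $Q_0,Q_1,Q_0',Q_1'$ be positive semidefinite matrices of matching sizes. For symmetric $X,Y$ put

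$$\begin{aligned}E_1(X)&=N_0^TXN_0+Q_0,& F_1(X)&=E_1(X)-N_1^TXN_1-Q_1,\\ E_2(Y)&=M_0^TYM_0+Q_0',& F_2(Y)&=E_2(Y)-M_1^TYM_1-Q_1'.\end{aligned}\tag{2}$$

The constraints kept explicit form the convex set

$$\mathcal C=\{(X,Y):F_1(X)\succ0,\ F_2(Y)\succ0,\ X\succeq Y^{-1}\succ0\}.$$

On $\mathcal C$ the function $g(X,Y)=\operatorname{tr}(XY)-d$ is nonnegative, and it vanishes exactly when $XY=I$. Our problem is

$$(P)\qquad\text{find }(X,Y)\in\mathcal C\text{ such that }g(X,Y)=0.$$

We write nrank for the normal rank of a matrix depending rationally on a scalar, that is, its largest rank. Our hypothesis is

$$(\mathcal H)\qquad\operatorname{nrank}(N_1-zN_0)+\operatorname{rank}M_0<d.$$

As objective we take the normalized barrier

$$f(X,Y)=\log\frac{\det E_1(X)}{\det F_1(X)}+\log\frac{\det E_2(Y)}{\det F_2(Y)}.$$

Both terms are nonnegative on $\mathcal C$, because $E_i\succeq F_i\succ0$. For $\lambda\ge0$ and $\mu>0$ the partially augmented Lagrangian is

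$$\Phi=f+\lambda g+\frac1{2\mu}g^2,\tag{3}$$

with $\Phi=+\infty$ outside $\mathcal C$. The multiplier estimate $\lambda^\sharp=\lambda+g/\mu$ is positive whenever $g>0$.

Every pair with $X\succeq Y^{-1}\succ0$ can be written as

$$X=S^T(I+RR^T)S,\qquad Y=S^{-1}S^{-T},\tag{4}$$

where $S,R\in\mathbb R^{d\times d}$ and $S$ is invertible. Then $g=\|R\|^2$. All norms of vectors and matrices are Euclidean. We regard $\Phi$ as a function of $(S,R)$, smooth on its open domain. At a given point we use the local coordinates

$$\phi(H,K)=\Phi\bigl((I+H)S,\ R+K\bigr).\tag{5}$$

The following method combines gradient and negative curvature directions, in the spirit of [13].

> **AUGMENTED LAGRANGIAN WITH FROZEN PARAMETERS**
>
> 1. Fix $\lambda\ge0$, $\mu>0$, and $(S,R)$ with $\Phi(S,R)<\infty$.
> 2. If $F_1(S^TS)\succ0$, stop and return $\bigl(S^TS,(S^TS)^{-1}\bigr)$.
> 3. Let $v_1$ be a unit eigenvector for the least eigenvalue of $\nabla^2\phi(0)$, with $\nabla\phi(0)^Tv_1\le0$. If $\nabla\phi(0)\ne0$, let $v_2=-\nabla\phi(0)/\|\nabla\phi(0)\|$.
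> 4. Take the first $t\in\{\frac12,\frac14,\dots\}$ such that $\phi(tv_j)\le\phi(0)-t^3$ for some $j$. With $(H,K)=tv_j$, replace $(S,R)$ by $((I+H)S,R+K)$ and return to step 2.

A pair returned in step 2 solves $(P)$, since $(S^TS)^{-1}$ is the current $Y$ and so satisfies the second inequality.

## 3. Critical points

Throughout this section we assume $(\mathcal H)$. Replacing $N_i$ by $SN_i$, $M_i$ by $S^{-T}M_i$, and $S$ by $I$ changes neither $\phi$ nor $(\mathcal H)$. We may therefore study a point with $S=I$, where $X=I+RR^T$ and $Y=I$.

**Lemma 3.1.** *There is a unit vector $e$ orthogonal to $\operatorname{im}N_1$, $N_0\ker N_1$, and $\operatorname{im}M_0$.*

*Proof.* Choose an invertible matrix $[V_1\ V_0]$ such that the columns of $V_0$ span $\ker N_1$. As $z\to0$,

$$(N_1-zN_0)\,[V_1\ \ {-z^{-1}V_0}]\to[N_1V_1\ \ N_0V_0].$$

Hence $\operatorname{im}N_1+N_0\ker N_1$ has dimension at most $\operatorname{nrank}(N_1-zN_0)$. Now apply $(\mathcal H)$. ∎

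Stationarity forces this vector to satisfy further equations.

**Lemma 3.2.** *Suppose $\nabla\phi(0)=0$ and $R\ne0$. Then*

$$N_0^Te=N_1^Te=0,\qquad M_0^Te=M_1^Te=0,\qquad R^Te=0.\tag{6}$$

*Proof.* Along the curve $S(t)=(I+tee^T)^{1/2}$, $R(t)=S(t)^{-1}R$ we have

$$X(t)=X+tee^T,\qquad Y(t)=I-\frac t{1+t}ee^T,\qquad g(t)=g-\frac t{1+t}\|R^Te\|^2.$$

Put $y=N_0^Te$. Since $N_1^Te=0$ and $M_0^Te=0$, the derivative of $\Phi$ at $t=0$ is

$$-y^T(F_1^{-1}-E_1^{-1})y-e^TM_1F_2^{-1}M_1^Te-\lambda^\sharp\|R^Te\|^2.$$

This sum is zero and each term is nonpositive, so each term vanishes. The last two give $M_1^Te=0$ and $R^Te=0$.

As $F_1^{-1}\succeq E_1^{-1}$, the first term gives $F_1^{-1}y=E_1^{-1}y=:u$. Then $(N_1^TXN_1+Q_1)u=(E_1-F_1)u=0$, whence $N_1u=0$. By the choice of $e$,

$$u^TE_1u=u^Ty=(N_0u)^Te=0.$$

Thus $u=0$ and $y=0$. ∎

**Lemma 3.3.** *If $\nabla\phi(0)=0$ and $R\ne0$, then $\nabla^2\phi(0)$ has a negative eigenvalue.*

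*Proof.* Choose a unit vector $v$ with $r:=Rv\ne0$. By (6), $e^Tr=0$. Consider the curve

$$S(t)=I-t\,er^T,\qquad R(t)=R\bigl(I-(1-\sqrt{1-t^2})\,vv^T\bigr).$$

Here $S(t)^{-1}=I+t\,er^T$, $S(t)^TR(t)=R(t)$, and $R(t)R(t)^T=RR^T-t^2rr^T$. Substitution in (4) gives

$$X(t)=X-t(er^T+re^T),\qquad Y(t)=I+t(er^T+re^T)+t^2\|r\|^2ee^T.$$

By (6), all four matrices in (2) are constant along the curve, and so is $f$. On the other hand, $g(t)=g-t^2\|r\|^2$. The second derivative of $\Phi$ at $t=0$ is therefore $-2\lambda^\sharp\|r\|^2<0$. As the gradient vanishes, this is the value of the Hessian form on the tangent vector. ∎

## 4. Convergence

The level sets of $\Phi$ may be unbounded, so Lemma 3.3 alone does not give convergence. We obtain compactness by changing coordinates at each point and allowing the data to vary. This works because the lemma holds for all data satisfying $(\mathcal H)$, including degenerate limits.

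After the reduction to $S=I$, replace $N_i$ by $N_iE_1^{-1/2}$ and $Q_i$ by $E_1^{-1/2}Q_iE_1^{-1/2}$, where $E_1$ is evaluated at the current point. Treat $M_i,Q_i'$ likewise with $E_2$. These congruences preserve $\phi$, $(\mathcal H)$, and the stopping test. We call the resulting tuple $(N_i,M_i,Q_i,Q_i',R)$ *normalized*. It satisfies

$$E_1(I+RR^T)=I,\qquad E_2(I)=I.\tag{7}$$

**Lemma 4.1.** *Fix $d,a,b,\lambda,\mu$ and $c\ge0$. The set $\mathcal K$ of normalized tuples satisfying $(\mathcal H)$ and $\phi(0)\le c$ is compact.*

*Proof.* Since $X\succeq I$ and $Y=I$, equations (7) bound $N_0,Q_0,M_0,Q_0'$. The inequalities $F_i\succ0$ then bound $N_1,Q_1,M_1,Q_1'$. By (3), $\|R\|^4\le2\mu c$. So $\mathcal K$ is bounded.

From $0\prec F_i\preceq I$ and $\det F_i\ge e^{-c}$ we obtain $F_i\succeq e^{-c}I$. Hence the strict inequalities and the bound $\phi(0)\le c$ pass to limits. So does $(\mathcal H)$, because rank and normal rank are lower semicontinuous. ∎

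**Theorem 4.2.** *Assume $(\mathcal H)$, and let $\lambda\ge0$, $\mu>0$, $c\ge0$. There are constants $\omega>0$ and $\ell$, depending only on $d,a,b,\lambda,\mu,c$, with the following properties.*

1. *The stopping test in step 2 holds at every point where $\Phi\le c$, $\|\nabla\phi(0)\|\le\omega$, and $\nabla^2\phi(0)\succeq-\omega I$.*
2. *From every starting point with $\Phi\le c$, the algorithm returns a solution of $(P)$ after at most $\ell$ iterations.*

*In particular, $(P)$ has a solution if and only if $\mathcal C\ne\emptyset$.*

*Proof.* (1) Let $\mathcal K'$ consist of the tuples in $\mathcal K$ for which the stopping test fails. This is a closed condition, so $\mathcal K'$ is compact. We may assume it is nonempty. On $\mathcal K'$ we have $R\ne0$, since $R=0$ gives $F_1(I)=F_1(X)\succ0$. By Lemma 3.3, the continuous function

$$\max\{\|\nabla\phi(0)\|,\ -\lambda_{\min}(\nabla^2\phi(0))\}$$

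is positive on $\mathcal K'$. Let $\omega$ be half its minimum. This proves item 1.

(2) The function $\phi$ is jointly smooth in the tuple and in $(H,K)$ near the compact set $\mathcal K\times\{0\}$. Hence there is a ball about $0$, the same for all tuples in $\mathcal K$, on which $\phi$ is finite and its first three derivatives are uniformly bounded. Taylor's formula gives constants $L,\rho>0$ such that, for each tuple in $\mathcal K'$, one of the estimates

$$\phi(tv_1)\le\phi(0)-\tfrac12\omega t^2+Lt^3,\qquad\phi(tv_2)\le\phi(0)-\omega t+Lt^2$$

holds on $[0,\rho]$. There is therefore a single $t_*\in\{\frac12,\frac14,\dots\}$ such that each tuple in $\mathcal K'$ has an index $j$ with

$$\phi(tv_j)\le\phi(0)-t^3\qquad(0\le t\le t_*).\tag{8}$$

Step 4 thus accepts some $t\ge t_*$, and each iteration lowers $\Phi$ by at least $t_*^3$. Since $\Phi\ge0$, there are at most $c/t_*^3$ iterations. ∎

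**Corollary 4.3.** *Assume $(\mathcal H)$ and let $\eta>0$. Every $(X_0,Y_0)\in\mathcal C$ is joined to a solution of $(P)$ by a continuous path in $\mathcal C$ on which $g\le g(X_0,Y_0)+\eta$.*

*Proof.* Take $\lambda=0$ and follow the segments in (8) until the stopping test holds. On this path $\Phi$ never exceeds its initial value, so $g^2\le g(X_0,Y_0)^2+2\mu f(X_0,Y_0)$. This gives the bound if $\mu$ is small. Finally, move $X$ along the segment to $Y^{-1}$, which stays in $\mathcal C$ and does not increase $g$. ∎

## 5. The trace criterion

We now drop the barrier and minimize $g$ over

$$\mathcal C_0=\{(X,Y):F_1(X)\succeq0,\ F_2(Y)\succeq0,\ X\succeq Y^{-1}\succ0\}.$$

The multipliers may be singular and nonunique, and a vector satisfying (6) need not exist. A chain of vectors will take its place.

**Theorem 5.1.** *Suppose $[N_0\ N_1]$ and $[M_0\ M_1]$ have full column rank and $a+b<d$. Then every local minimizer of $g$ on $\mathcal C_0$ satisfies $XY=I$.*

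*Proof.* Let $L_i$ be the linear part of $F_i$. Its adjoint is $L_1^*(Z)=N_0ZN_0^T-N_1ZN_1^T$ for $i=1$, and similarly for $i=2$. By the rank assumption there are $\Pi_i\succeq0$ with $L_i(\Pi_i)=I$. In particular, $\mathcal C_0$ has a Slater point.

Suppose the assertion fails. Among the local minimizers with $XY\ne I$, choose one for which $\dim\ker F_1+\dim\ker F_2$ is least. Change coordinates so that $Y=I$ and $X\succeq I$.

(1) The Karush–Kuhn–Tucker conditions give $Z_1,Z_2,\Lambda\succeq0$ with $F_iZ_i=0$, $(X-I)\Lambda=0$, and

$$G_1:=L_1^*(Z_1)=I-\Lambda,\qquad G_2:=L_2^*(Z_2)=X-\Lambda.\tag{9}$$

Call subspaces $U\subset\ker F_1$ and $W\subset\ker F_2$ *matched* if

$$\mathcal T:=N_0U\oplus N_1U=M_0W\oplus M_1W\supset\operatorname{im}(X-I),\tag{10}$$

$$XN_0U+M_1W=\mathcal T.\tag{11}$$

By (10), $X$ leaves $\mathcal T$ invariant and is the identity on $\mathcal T^\perp$.

The spaces $U=\operatorname{im}Z_1$ and $W=\operatorname{im}Z_2$ are matched. Indeed, the two sums in (10) are the ranges of $G_1$ and $G_2=G_1X$, and $G_1(X-I)=X-I$. To check (11), let $h\in\mathcal T$ be orthogonal to $XN_0U$ and $M_1W$. Since $XG_1X=X^2-\Lambda\succeq G_2$,

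$$0\ge h^TXG_1Xh\ge h^TG_2h=\|Z_2^{1/2}M_0^Th\|^2.$$

Thus $h$ is also orthogonal to $M_0W$, and $h=0$.

(2) From now on let $(U,W)$ be a maximal matched pair, and let $\pi$ be the orthogonal projector onto $\mathcal T^\perp$. We claim that $U=\ker F_1$ and $W=\ker F_2$. Otherwise choose complements $U',W'$ in these kernels, not both zero.

For symmetric $\Delta=\pi\Delta\pi$, consider the curve $(X+t\Delta,(I+t\Delta)^{-1})$. It preserves $X-Y^{-1}$ and $g$, and it keeps $U,W$ in the kernels. Suppose $L_1(\Delta)\succ0$ on $U'$ and $-L_2(\Delta)\succ0$ on $W'$. Then for small $t>0$ the curve is feasible and its kernels are exactly $U,W$. Its points are local minimizers with the same value of $g$, contrary to our choice of $(X,Y)$.

So no such $\Delta$ exists. By separation, there are $Z_1',Z_2'\succeq0$, not both zero, with ranges $U''\subset U'$ and $W''\subset W'$, such that

$$G':=\pi L_1^*(Z_1')\pi=\pi L_2^*(Z_2')\pi.$$

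The map $(u_0,u_1)\mapsto\pi(N_0u_0+N_1u_1)$ is injective on $U'\times U'$, and the same holds for $M_0,M_1$ on $W'\times W'$. Hence

$$\operatorname{im}G'=\pi(N_0U''+N_1U'')=\pi(M_0W''+M_1W'').$$

If $h\in\operatorname{im}G'$ is orthogonal to $N_0U''$ and $M_1W''$, then $0\ge h^TG'h=\|(Z_2')^{1/2}M_0^Th\|^2$, and again $h=0$. Since $\pi X=\pi$, it follows that $(U\oplus U'',W\oplus W'')$ is matched. This contradicts maximality and proves the claim.

(3) Put $r=\dim U=\dim W$, and let

$$\mathcal F=\mathcal T\cap(M_1W)^\perp,\qquad\mathcal E=(\mathcal T+\operatorname{im}M_0)^\perp.$$

Then $\dim\mathcal F=r$ and $\dim\mathcal E=d-b-r>a-r$. Both $N_i^T$ map $\mathcal E$ into $U^\perp$, which has dimension $a-r$. So the pencil $N_1^T-zN_0^T$ has a nonzero polynomial null vector $\sum_{j=0}^qe_jz^j$ with $e_j\in\mathcal E$. Choose one of least degree. Its coefficients are linearly independent [7, Chap. XII, §3], and

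$$N_1^Te_0=0,\qquad N_1^Te_j=N_0^Te_{j-1}\quad(1\le j\le q),\qquad N_0^Te_q=0.\tag{12}$$

There is $h_q\in\mathcal F$ with $(X-I)h_q\ne0$. Otherwise $\operatorname{im}(X-I)\subset M_1W$. An eigenvector $v$ of $X$ with eigenvalue $\sigma>1$ would then lie in $\operatorname{im}M_1$, and by (9) it would satisfy

$$\sigma v=G_2v=M_0Z_2M_0^Tv-M_1Z_2M_1^Tv.$$

Full column rank forces $Z_2M_0^Tv=0$. Hence $\sigma\|v\|^2\le0$, which is absurd.

By (11), we can define $h_{q-1},\dots,h_0\in\mathcal F$ successively by requiring

$$u^TN_0^TXh_{j-1}=u^TN_1^TXh_j\qquad\text{for all }u\in U.$$

The matrix $H=\sum_jh_je_j^T$ vanishes on $\mathcal T$ and has its range in $\mathcal T$. By its definition and the independence of the $e_j$,

$$HM_0=0,\qquad H^TM_1W=0,\qquad(X-I)H\ne0.\tag{13}$$

By (12) and the recursion,

$$u^TN_0^TXHN_0=u^TN_1^TXHN_1\qquad\text{for all }u\in U.\tag{14}$$

(4) We claim that there are symmetric $\Delta_1,\Delta_2$, with ranges in $\mathcal T$, such that

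$$\begin{gathered}L_1(\Delta_1)\succ0\text{ on }U,\qquad L_2(\Delta_2)\succ0\text{ on }W,\\ \Delta_1+\Delta_2-HH^T\succ0\text{ on }\mathcal T\cap\ker(X-I),\\ \operatorname{tr}(\Delta_1+X\Delta_2-XHH^T)<0.\end{gathered}\tag{15}$$

Otherwise separation gives $\hat Z_1,\hat Z_2,\hat\Lambda\succeq0$, with ranges in the three indicated subspaces, and $\theta\ge0$, not all zero, such that on $\mathcal T$

$$L_1^*(\hat Z_1)=\theta I-\hat\Lambda,\qquad G:=L_2^*(\hat Z_2)=\theta X-\hat\Lambda,\qquad\operatorname{tr}(H^TGH)\le0.$$

By (13), the last trace equals $\|\hat Z_2^{1/2}M_0^TH\|^2$. It therefore vanishes, and $GH=0$. Now $0=(X-I)GH=\theta X(X-I)H$, so $\theta=0$. Then $\operatorname{tr}\hat Z_i=\operatorname{tr}(\Pi_iL_i^*(\hat Z_i))=-\operatorname{tr}(\Pi_i\hat\Lambda)\le0$. Thus all the multipliers vanish, a contradiction.

(5) Define a curve by

$$\begin{aligned}Y(t)&=I+t(H+H^T)+t^2\Delta_2,\\X(t)^{-1}&=X^{-1}+t(H+H^T)+t^2(HH^T-X^{-1}\Delta_1X^{-1}).\end{aligned}$$

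Block inversion along $\mathcal T\oplus\mathcal T^\perp$ gives $X(t)=X-t(XH+H^TX)+O(t^2)$. It also shows that the $\mathcal T$-block of $X(t)$ is that of $X+t^2\Delta_1+O(t^4)$.

Consequently $F_1(X(t))$ equals $t^2L_1(\Delta_1)+O(t^4)$ on $U\times U$. By (14) it is $O(t^2)$ on $U\times U^\perp$, and by step (2) it has a positive definite limit on $U^\perp\times U^\perp$. A Schur complement shows that $F_1(X(t))\succ0$ for small $t\ne0$. In the same way (13) gives $F_2(Y(t))\succ0$.

The matrix

$$Y(t)-X(t)^{-1}=I-X^{-1}+t^2(\Delta_2+X^{-1}\Delta_1X^{-1}-HH^T)$$

vanishes on $\mathcal T^\perp$. By (15), it is positive definite on $\mathcal T$ for small $t\ne0$. So the curve lies in $\mathcal C_0$. Multiplying by $X(t)$ and taking traces, we find

$$g(X(t),Y(t))=g(X,I)+t^2\operatorname{tr}(\Delta_1+X\Delta_2-XHH^T)+O(t^4).$$

By (15), this contradicts local minimality. ∎

## 6. Discussion

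Hypothesis $(\mathcal H)$ can be checked on the data before any optimization. Under it, $\lambda$ and $\mu$ never need updating. By item 1 of Theorem 4.2, any other method that keeps $\Phi$ bounded and approaches second order stationarity in the coordinates (5) will also solve $(P)$.

Our method differs from that of [14] in three ways. It augments the scalar constraint $g=0$, uses the normalized barrier, and follows negative curvature. We make no claim about the penalty $\|XY-I\|^2$ with a first order stopping test. The bound $\ell$ depends on the data only through the dimensions and the initial value of $\Phi$. It comes from compactness, however, and we do not know whether it is polynomial.

Theorem 5.1 describes the local minimizers of the trace criterion. It does not assert that a particular algorithm avoids saddle points or stays bounded. We do not know whether its conclusion holds under $(\mathcal H)$ alone. In that generality we have only Corollary 4.3.

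## 7. Applications

We prove the order bound (1) in section 7.1 and its sharpness in section 7.2. Section 7.3 concerns stabilization.

### 7.1. Reduced order $H_\infty$-synthesis

Consider the plant

$$\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{11}w+D_{12}u,\qquad y=C_2x+D_{21}w,\tag{16}$$

where $x\in\mathbb R^n$, $(A,B_2)$ is stabilizable, and $(C_2,A)$ is detectable. Let $\gamma_k$ be the infimum of the closed-loop norm $\|T_{w,z}\|_\infty$ over stabilizing controllers of order at most $k$, with $\gamma_k=\infty$ if there are none. Put $\gamma_\infty=\inf_k\gamma_k$.

Let $P_{21}$ and $P_{12}$ be the open-loop transfer matrices from $w$ to $y$ and from $u$ to $z$. The indices in (1) are

$$\begin{aligned}p_0&=\operatorname{rank}[C_2\ D_{21}]-\operatorname{rank}D_{21},&p_r&=\operatorname{rank}[C_2\ D_{21}]-\operatorname{nrank}P_{21},\\m_0&=\operatorname{rank}[B_2^T\ D_{12}^T]-\operatorname{rank}D_{12},&m_r&=\operatorname{rank}[B_2^T\ D_{12}^T]-\operatorname{nrank}P_{12}.\end{aligned}$$

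Let $\binom{N}{N_w}$ and $\binom{M}{M_z}$ be basis matrices of $\ker[C_2\ D_{21}]$ and $\ker[B_2^T\ D_{12}^T]$. Put

$$\begin{aligned}\dot N&=AN+B_1N_w,&N_z&=C_1N+D_{11}N_w,\\\dot M&=A^TM+C_1^TM_z,&M_w&=B_1^TM+D_{11}^TM_z.\end{aligned}$$

We use the following known result, written here after a Schur complement.

**Proposition 7.1** (see [6, 9]). *Let $\gamma>0$. A stabilizing controller of order at most $k$ with $\|T_{w,z}\|_\infty<\gamma$ exists if and only if there are $X\succeq Y^{-1}\succ0$ with $\operatorname{rank}(XY-I)\le k$ and*

$$\begin{aligned}N^TX\dot N+\dot N^TXN+\gamma^{-1}N_z^TN_z&\prec\gamma N_w^TN_w,\\M^TY\dot M+\dot M^TYM+\gamma^{-1}M_w^TM_w&\prec\gamma M_z^TM_z.\end{aligned}\tag{17}$$

*Given $X,Y$, the controller is found by solving an LMI.*

**Theorem 7.2.** *Every stabilizable and detectable plant (16) satisfies $\gamma_{k_*}=\gamma_\infty$, where $k_*$ is given by (1).*

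*Proof.* (1) The kernel of $N$ is isomorphic to $\ker D_{21}$. If $s$ is not an eigenvalue of $A$, the kernel of $\dot N-sN$ is isomorphic to $\ker P_{21}(s)$. Counting dimensions, and arguing dually for $M$, we obtain

$$\operatorname{nrank}(\dot N-sN)=n-p_r,\qquad\operatorname{rank}M=n-m_0.\tag{18}$$

(2) Fix $\gamma>\gamma_\infty$ and a solution $X\succeq Y^{-1}\succ0$ of (17). For $\delta>0$ put

$$N_0=\frac N{\sqrt\delta},\qquad N_1=\frac{N+\delta\dot N}{\sqrt\delta},\qquad Q_0=\gamma N_w^TN_w,\qquad Q_1=\gamma^{-1}N_z^TN_z.$$

Define $M_0,M_1,Q_0',Q_1'$ in the same way from the second inequality. Then $F_1\succ0$ and $F_2\succ0$ are the inequalities (17) with $\delta\dot N^TX\dot N$ and $\delta\dot M^TY\dot M$ added on the left. For positive definite matrices they imply (17), and our fixed pair satisfies them when $\delta$ is small.

(3) Let $k\ge\max\{0,n+1-p_r-m_0\}$. Append $k$ zero rows to each $N_i$ and $M_i$, so that $d=n+k$. By (18), hypothesis $(\mathcal H)$ holds. Moreover, $\mathcal C$ contains $(\operatorname{diag}(X,I),\operatorname{diag}(Y,I))$. Theorem 4.2 provides a solution $(P,P^{-1})$ of $(P)$.

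The leading $n\times n$ blocks $X',Y'$ of these two matrices satisfy (17). Also,

$$X'-(Y')^{-1}=P^{(12)}(P^{(22)})^{-1}P^{(21)},$$

where $P^{(ij)}$ are the blocks of $P$. This matrix is positive semidefinite of rank at most $k$. Hence $\gamma_k<\gamma$.

(4) For completeness we recall the classical bound. If $\operatorname{rank}(Y-X^{-1})>n-m_0$, the range of $Y-X^{-1}$ contains some $v\ne0$ with $M_0^Tv=0$. Subtracting a suitable positive multiple of $vv^T$ from $Y$ lowers this rank, while preserving $Y\succeq X^{-1}$ and $F_2\succ0$. Repetition gives $\gamma_{n-m_0}<\gamma$.

Transposing the plant gives the two remaining bounds in (1). Finally, let $\gamma\downarrow\gamma_\infty$. ∎

Thus $\gamma_{k_*}$ is the value of a semidefinite program. For the orders covered by step (3), the algorithm of section 2 converts any solution of the full order LMIs into a reduced order controller at the same level $\gamma$. The new bounds require redundant sensors or actuators. They give nothing for regular plants, where all four indices vanish.

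*Remark.* For real $s_0>0$, we may instead take $M_0=(s_0M-\dot M)/\sqrt{2s_0}$ and $M_1=(s_0M+\dot M)/\sqrt{2s_0}$. This reproduces the second inequality in (17) exactly. The same proof then gives $\gamma_k=\gamma_\infty$ for every $k\ge0$ with

$$k\ge\operatorname{rank}(\dot M-s_0M)+1-p_r.$$

So the saving from a real unstable invariant zero, of the kind studied in [17, 18], can also be increased by $p_r-1$ states.

### 7.2. Sharpness of the order bound

**Theorem 7.3.** *Let $0\le p_r\le p_0\le n$ and $0\le m_r\le m_0\le n$ be integers with $p_0,m_0\ge1$ and $k_*\ge1$. There is a stabilizable and detectable plant of order $n$ with these indices such that $\gamma_{k_*-1}>\gamma_\infty$.*

*Proof.* (1) Put $q=k_*+1$, $\bar p=\max\{p_r,1\}$, $\bar m=\max\{m_r,1\}$, and $c=\min\{p_0-\bar p,\,m_0-\bar m\}$. Start with the core system

$$\dot x_i=i\,x_i+u_0+\epsilon_1w_0\quad(i=1,\dots,q),\qquad y_0=\sum_{i=1}^qx_i,\qquad z_0=\epsilon_2y_0.$$

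Here $\epsilon_1=\epsilon>0$ if $p_r=0$, and $\epsilon_1=0$ otherwise. Define $\epsilon_2$ in the same way from $m_r$. Add the following decoupled scalar systems, each with its own signals.

| Type | System | Copies | $(p_0,p_r,m_0,m_r)$ per copy |
|---|---|---|---|
| a | $\dot x=-x,\ y=x$ | $\bar p-1$ | $(1,1,0,0)$ |
| b | $\dot x=-x+u$ | $\bar m-1$ | $(0,0,1,1)$ |
| c | $\dot x=u+w,\ y=z=x$ | $c$ | $(1,0,1,0)$ |
| d | $\dot x=-x+w,\ y=x$ | $p_0-\bar p-c$ | $(1,0,0,0)$ |
| e | $\dot x=-x+u,\ z=x$ | $m_0-\bar m-c$ | $(0,0,1,0)$ |

The indices are additive, so they have the prescribed values. The total order is

$$k_*+\max\{p_0+\bar m-1,\ m_0+\bar p-1\}=n.$$

The core is minimal, so it has a stabilizing controller independent of $\epsilon$. Use that controller together with high gain feedback on the systems of type c. This shows that the plant is stabilizable and detectable, and that $\gamma_\infty=O(\epsilon^2)$. Fix $\epsilon$ such that $\gamma_\infty<1/q$.

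(2) Suppose a stabilizing controller of order $k$ achieves $\|T_{w,z}\|_\infty<1/q$. Let $\mathcal A$ be the closed-loop state matrix, and let the columns of $E$ be the coordinate vectors of the states of type c. Then $E^T(sI-\mathcal A)^{-1}E$ is a submatrix of $T_{w,z}(s)$. For real $s\in[1,q]$ it follows that

$$\det(sI-\mathcal A-sEE^T)=\det(sI-\mathcal A)\,\det\bigl(I-sE^T(sI-\mathcal A)^{-1}E\bigr)>0.$$

Expand the left side along the rows of types a, d and the columns of types b, e. Each contributes a factor $s+1$. The remaining determinant has the form

$$\chi(s)=\det\begin{bmatrix}sI-\operatorname{diag}(1,\dots,q)-\alpha\mathbf 1\mathbf 1^T&-\mathbf 1\beta^T\\-\eta\mathbf 1^T&sJ-\Gamma\end{bmatrix}.$$

Here $\mathbf 1$ is the vector of ones, $J=\operatorname{diag}(0_c,I_k)$, and $\alpha,\beta,\eta,\Gamma$ are constants determined by the controller. We have $\chi>0$ on $[1,q]$.

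Let $\pi(s)=\prod_{i=1}^q(s-i)$, so that $\sum_i(s-i)^{-1}=\pi'(s)/\pi(s)$. By Sylvester's determinant identity and linearity in the first column,

$$\chi=\pi\det\begin{bmatrix}1-\alpha\pi'/\pi&-\beta^T\\-\eta\pi'/\pi&sJ-\Gamma\end{bmatrix}=\pi\varphi+\pi'\psi,$$

where $\varphi,\psi$ are polynomials of degree at most $k$. Hence $\pi'(i)\psi(i)>0$ for $i=1,\dots,q$. The signs of $\pi'(i)$ alternate, so $\psi$ is nonzero and has at least $q-1$ zeros. Thus $k\ge k_*$, and $\gamma_{k_*-1}\ge1/q>\gamma_\infty$. ∎

### 7.3. Stabilization

Now omit $w$ and $z$. Write $B,C$ for $B_2,C_2$, and let $m,p$ be their ranks. Take orthonormal basis matrices $N$ of $\ker C$ and $M$ of $\ker B^T$, so that $a=n-p$ and $b=n-m$. With

$$N_0=\frac{N-AN}{\sqrt2},\quad N_1=\frac{N+AN}{\sqrt2},\quad M_0=\frac{M-A^TM}{\sqrt2},\quad M_1=\frac{M+A^TM}{\sqrt2},\tag{19}$$

the stabilization LMIs have exactly the form (2). After appending $k$ zero rows, $(\mathcal H)$ holds whenever $m+p+k>n$. For every stabilizable and detectable plant satisfying this condition, our algorithm therefore yields a stabilizing controller of order $k$ from every starting point in $\mathcal C$.

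The cone complementarity program of [5], with a margin $\varepsilon\ge0$ as in [14], is

$$(C_\varepsilon)\qquad\begin{array}{ll}\text{minimize}&\operatorname{tr}(XY)\\\text{subject to}&N^T(A^TX+XA)N\preceq-\varepsilon I,\\&M^T(AY+YA^T)M\preceq-\varepsilon I,\qquad\begin{bmatrix}X&I\\I&Y\end{bmatrix}\succeq0.\end{array}$$

**Corollary 7.4.** *Suppose $m+p>n$ and*

$$\operatorname{rank}[B\ \ AB]=\operatorname{rank}[C^T\ \ A^TC^T]=n.\tag{20}$$

*Then every local minimizer of $(C_\varepsilon)$ satisfies $XY=I$ and is a global minimizer. These hypotheses hold for almost every plant with $m=p>n/2$.*

*Proof.* The matrix $[N\ AN]$ has full column rank if and only if $\ker C\cap\ker CA=\{0\}$, and dually for $[M\ A^TM]$. So Theorem 5.1 applies to (19), with $Q_0=Q_0'=0$ and $Q_1,Q_1'$ equal to $\varepsilon I$. Condition (20) is generic when $m,p\ge n/2$. ∎

The strict inequality $m+p>n$ is needed, even for plants that can be stabilized statically.

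**Proposition 7.5.** *Let $m=p\ge3$, $n=2m$, and $\varepsilon>0$. There is a nonempty open set of statically stabilizable plants satisfying (20) for which $(C_\varepsilon)$ has a local minimizer with $XY\ne I$.*

*Proof.* (1) Take $A=\operatorname{diag}(-I_m,I_m)$ and $C=B^T=[2I_m\ \ {-I_m}]$. This plant satisfies (20). With $\sigma=4+5\varepsilon/2$, the first two constraints read

$$V_1:=X_{11}-4X_{22}-(\sigma-4)I\succeq0,\qquad V_2:=Y_{11}-4Y_{22}-(\sigma-4)I\succeq0.$$

Near $\bar X=\bar Y=\operatorname{diag}(\sigma I,I)$, the third reads $V_3\succeq0$, where $V_3$ is the Schur complement of the $(1,1)$ block in $X-Y^{-1}$. All three $V_i$ vanish at $(\bar X,\bar Y)$. With $\kappa=1+4\sigma$, this point is stationary for the Lagrangian

$$\operatorname{tr}(XY)-\sigma\operatorname{tr}V_1-\sigma\operatorname{tr}V_2-\kappa\operatorname{tr}V_3.$$

The multipliers are positive definite, so a critical direction $(\Delta,\Delta')$ annihilates the linearizations of all $V_i$. This means

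$$\Delta_{11}=4\Delta_{22}=-4\Delta'_{22}=-\Delta'_{11}.$$

On such directions the quadratic Taylor term of the Lagrangian is

$$4(\sigma-4)\|\Delta_{22}\|^2+\frac12\Bigl(\frac\kappa{\sigma-1}+1\Bigr)\|\Delta_{12}+\Delta'_{12}\|^2+\frac12\Bigl(\frac\kappa{\sigma+1}-1\Bigr)\|\Delta_{12}-\Delta'_{12}\|^2.$$

This form is positive definite, so $(\bar X,\bar Y)$ is a strict local minimizer.

(2) Fix a closed ball about this point in which it is the unique minimizer. The feasible set is convex and has a Slater point. Hence, for plants tending to $(A,B,C)$, the minimizers over the ball converge to $(\bar X,\bar Y)$. Every sufficiently close plant therefore satisfies (20) and has a local minimizer with $XY\ne I$.

By Wang's theorem [16], a generic real plant with $mp>n$ admits arbitrary pole assignment by real static output feedback. Here $mp=m^2>2m$, so this neighborhood contains statically stabilizable plants. Static stabilizability is an open condition, which completes the proof. ∎
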